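\documentclass[12pt]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}[lemma]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\lmu}{\underline{\mu}}

\title{Posterior concentration in spatio-temporal\\ Hawkes processes via bounded tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the posterior concentration theorem of Miscouridou and Sulem for repeated observations of a spatio-temporal Hawkes process. The proof tests the parameter directly in $L_1$-distance, using only the first two events of each sequence. The test statistic is centred at a point between the truth and the alternative. This makes it uniformly bounded and allows its means to be separated by a computation under the true law, so Hoeffding's inequality is the only exponential inequality needed. Concentration of the intensity then follows from the law of large numbers. We obtain both original rates under the original conditions on the prior, and we remove a logarithmic restriction on the rate.
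\end{abstract}

\tableofcontents

\section{Introduction}

In a Hawkes process \citep{hawkes}, events arrive at a background rate, and each of them raises the rate of later events through a triggering kernel. When events have locations, as earthquakes and crimes do, both functions depend on space as well as time. Such models are surveyed by \citet{reinhart}, and a variational method for fitting them with Gaussian process priors is developed by \citet{liu}.

In the Bayesian literature, nonparametric concentration rates were first obtained for a temporal process observed over a long window. \citet{donnet} treated the linear model, \citet{sulem} nonlinear models, and \citet{rousseau} high-dimensional ones. \citet{duverger} added $L_2$-rates and a Bernstein--von Mises theorem. Frequentist guarantees for penalised least squares go back to \citet{reynaud} and \citet{hansen}. In both lines of work, concentration inequalities designed for point processes play a large part.

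The closest work to ours is \citet{ms}, whose main theorem (their Propositions 2 and 3) we reprove. For $n$ independent spatio-temporal sequences, it gives concentration both in a stochastic distance between intensities and in the $L_1$-distance between parameters. Their proof, the only one we know of, follows the route of the temporal theory. It first treats the stochastic distance. This takes a high-probability event controlling the counts, two Bernstein inequalities for point processes, and a decomposition of the alternative into data-dependent slices. A second argument then transfers the rate to the parameter, through a lower bound on an expectation under each alternative.

\paragraph{Contribution.}
We treat the parameter first, after which the stochastic distance needs only the triangle inequality. To test the truth $f_0$ against an alternative $f_1$ at distance at least $r$, we compute from each sequence
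\[
U=\int_{\text{up to the second event}}
\operatorname{sgn}\big(\lambda(f_1)-\lambda(f_0)\big)\,\big(dN-\lambda(f_*)\,dx\big),
\]
where $\lambda$ is the intensity and $f_*$ is the point of the segment $[f_0,f_1]$ at distance $r\le1$ from $f_0$. This variable is bounded, however large $f_1$ is. Its mean under $f_1$ is non-negative by construction. Its mean under $f_0$ is at most a negative constant times $r$, as one sees from sequences with zero or one event. Hoeffding's inequality therefore controls both errors, and none of the devices listed above is needed. We also bound the denominator of the posterior using only second moments and no truncation, which removes the condition $\epsilon_n=o((\log n)^{-2})$ of the original theorem.

Several ingredients are borrowed. The reduction to tests and a denominator bound, including the use of Jensen's inequality, is that of \citet{ggv}. Tests based on the sign of a difference of intensities appear in \citet{donnet} and \citet{ms}. Stopping at the second event and examining configurations with very few events come from the transfer step of \citet[Lemma 4.4]{ms}, which has a precursor in \citet{sulem}. Moving along a segment is a familiar device in robust testing \citep[Theorem 5]{birge} and in convex M-estimation \citep{geer}. What we add is their combination in one bounded statistic.

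Section~\ref{sec:setup} describes the model and Section~\ref{sec:results} states the results. Section~\ref{sec:proofs} derives them from two lemmas, which are proved in the appendices. No result of \citet{ms} is used.

\section{Setup and Methodology}\label{sec:setup}

\subsection{Setup}

Let $S=[0,1]\times[0,1]^d$, with points written $x=(t,s)$. Integrals in $x$ are over $S$ unless indicated otherwise. Fix $a,b\in(0,1/2)$ and put $K=[0,a]\times[-b,b]^d$. The parameter space $\F$ consists of the pairs $f=(\mu,g)$ of non-negative integrable Borel functions, with $\mu$ defined on $S$ and $g$ vanishing outside $K$. For such pairs and their differences we write $\|(u,v)\|_1=\|u\|_1+\|v\|_1$.

The data $N=(N^1,\dots,N^n)$ are i.i.d.\ sequences of events in $S$. Sequence $i$ has $m_i$ events $x^i_j=(t^i_j,s^i_j)$, listed in strictly increasing order of time. We write $m_i(t)$ for the number of them that occur strictly before $t$.

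\begin{definition}
The sequence $N^i$ is a spatio-temporal Hawkes process with parameter $f=(\mu,g)\in\F$ if it has conditional intensity
\begin{equation}\label{eq:lambda}
\lambda^i_x(f)=\mu(x)+\sum_{j:\,t^i_j<t}g(x-x^i_j),\qquad x=(t,s)\in S.
\end{equation}
\end{definition}

Every $f\in\F$ defines a process with finitely many events.\footnote{Choose $\beta>0$ with $\rho=\int_K e^{-\beta t}g(t,s)\,dt\,ds<1$. In the branching construction, generation $k\ge0$ has on average at most $e^\beta\|\mu\|_1\rho^k$ events in $S$, and these bounds are summable.} Probability and expectation under $f$ are denoted by $\PP_f$ and $\E_f$, and under the true parameter $f_0=(\mu_0,g_0)$ by $\PP_0$ and $\E_0$.

Formula \eqref{eq:lambda} is linear in $f$, and we also use it for signed pairs $h=(u,v)$. By the triangle inequality, for every realisation and every $T\in[0,1]$,
\begin{equation}\label{eq:path}
\int_{[0,T]\times[0,1]^d}|\lambda^i_x(h)|\,dx\le\|u\|_1+m_i(T)\|v\|_1.
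\end{equation}

\subsection{Methodology}

The likelihood is
\[
L(N|f)=\prod_{i=1}^nL(N^i|f),\qquad
L(N^i|f)=\exp\Big(-\int\lambda^i_x(f)\,dx\Big)\prod_{j=1}^{m_i}\lambda^i_{x^i_j}(f).
\]
Let $\Pi$ be a prior on $\F$, with the usual joint measurability of the likelihood. Under Assumption~\ref{ass:bounded} below, $L(N|f_0)$ is positive for every realisation. We can then write the posterior as
\[
\Pi(A|N)=\frac1{D_n}\int_A\ell_n(f)\,d\Pi(f),\qquad
\ell_n(f)=\frac{L(N|f)}{L(N|f_0)},\qquad
D_n=\int_\F\ell_n(f)\,d\Pi(f).
\]

\section{Posterior concentration}\label{sec:results}

The two losses are $\|f-f_0\|_1$ and the stochastic distance
\[
d_S(f,f_0)=\frac1n\sum_{i=1}^n\int|\lambda^i_x(f)-\lambda^i_x(f_0)|\,dx.
\]
Let $0<\bar\epsilon_n\le\epsilon_n\to0$. The following are Assumptions 2--4 of \citet{ms}. All constants are independent of $n$.

\begin{assumption}[Bounded parameter]\label{ass:bounded}
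The true parameter satisfies $\|g_0\|_1<1$, $\lmu\le\mu_0\le\bar\mu$ and $0\le g_0\le\bar g$, for some positive constants $\lmu,\bar\mu,\bar g$.
\end{assumption}

\begin{assumption}[Prior mass]\label{ass:mass}
For some $c_1>0$, the set
\[
B_\infty(\bar\epsilon_n)=\{f\in\F:\|\mu-\mu_0\|_\infty+\|g-g_0\|_\infty\le\bar\epsilon_n\}
\]
has prior probability at least $e^{-c_1n\bar\epsilon_n^2}$.
\end{assumption}

\begin{assumption}[Sieves]\label{ass:sieves}
Put $\Lambda=\E_0\int\lambda^1_x(f_0)^2\,dx$ and
\[
\kappa=\frac{4\log2}{\lmu}\Big\{2+4\Big(\frac{\bar\mu}{1-\|g_0\|_1}+\Lambda\Big)\Big\}.
\]
For some constants $c_2>c_1+\kappa$ and $c_3,\zeta_0>0$, there are sets $\F_n\subset\F$ with $\Pi(\F_n^c)\le e^{-c_2n\bar\epsilon_n^2}$ that can be covered by at most $e^{c_3n\epsilon_n^2}$ balls of $L_1$-radius $\zeta_0\epsilon_n$.
\end{assumption}

The last assumption includes the finiteness of $\Lambda$. This is no restriction: since $\lambda^1_x(f_0)\le\bar\mu+\bar g\,m_1(t)$, the count is dominated by a linear birth process with immigration, which has finite moments.

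\begin{proposition}[Concentration in stochastic distance]\label{prop:ds}
Let Assumptions \ref{ass:bounded}--\ref{ass:sieves} hold and let $n\bar\epsilon_n^2\to\infty$. For every sufficiently large constant $M$,
\[
\E_0\,\Pi\big(d_S(f,f_0)>M\epsilon_n\,\big|\,N\big)\longrightarrow0.
\]
\end{proposition}

\begin{proposition}[Concentration in $L_1$-distance]\label{prop:l1}
Under the same conditions, for every sufficiently large constant $M'$,
\[
\E_0\,\Pi\big(\|f-f_0\|_1>M'\epsilon_n\,\big|\,N\big)\longrightarrow0.
\]
\end{proposition}

Posterior probabilities are bounded, so these limits are equivalent to convergence in $\PP_0$-probability.

\begin{remark}[Weaker conditions]
The proofs use only that $f_0\in\F$, $\mu_0\ge\lmu$ and $\Lambda<\infty$, and they work with any constant $\kappa>(4+6\Lambda)/\lmu$ in Assumption~\ref{ass:sieves}. With such a choice the condition $\|g_0\|_1<1$ can be dropped.
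\end{remark}

\begin{remark}[Gaussian process priors]
\citet[Section 3.2]{ms} apply their theorem to Mat\'ern and squared-exponential priors. Such applications consist in checking Assumptions \ref{ass:mass} and \ref{ass:sieves} for a given prior. That is a separate task, which we do not revisit.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:ds}}

We deduce the result from Proposition~\ref{prop:l1}, which is proved independently below. Let $\bar m_n=n^{-1}\sum_im_i$. By \eqref{eq:path}, simultaneously for all $f\in\F$,
\[
d_S(f,f_0)\le(1\vee\bar m_n)\,\|f-f_0\|_1.
\]
We have $\E_0m_1=\E_0\int\lambda^1_x(f_0)\,dx\le(1+\Lambda)/2$, so $\PP_0(\bar m_n>1+\Lambda)\to0$ by the law of large numbers. Hence, for $M\ge(1+\Lambda)M'$,
\[
\E_0\Pi\big(d_S(f,f_0)>M\epsilon_n|N\big)
\le\PP_0(\bar m_n>1+\Lambda)+\E_0\Pi\big(\|f-f_0\|_1>M'\epsilon_n|N\big),
\]
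and both terms tend to zero. \qed

\subsection{Proof of Proposition \ref{prop:l1}}

We need a lower bound on the denominator $D_n$ and a test of $f_0$ against an $L_1$-ball. Both are proved in Appendix~\ref{app:proofs}.

\begin{lemma}[Denominator]\label{lem:den}
Under Assumptions \ref{ass:bounded} and \ref{ass:mass}, if $\bar\epsilon_n\to0$ and $n\bar\epsilon_n^2\to\infty$, then
\[
\PP_0(D_n<\eta_n)\to0,\qquad\text{where }\eta_n=e^{-(c_1+\kappa)n\bar\epsilon_n^2}.
\]
\end{lemma}

\begin{lemma}[Tests]\label{lem:tests}
Under Assumption \ref{ass:bounded} there are constants $\gamma,c_0>0$ with the following property. For every $n$, every $r\in(0,1]$ and every $f_1\in\F$ with $\|f_1-f_0\|_1\ge r$, some test $\phi_{f_1}=\phi_{f_1}(N)\in\{0,1\}$ satisfies
\[
\E_0\phi_{f_1}\le e^{-c_0nr^2},\qquad
\sup_{f\in\F:\ \|f-f_1\|_1\le\gamma r}\E_f(1-\phi_{f_1})\le e^{-c_0nr^2}.
\]
\end{lemma}

Take any $M'$ with $\gamma M'\ge2\zeta_0$ and $c_0M'^2>\max(c_3,c_1+\kappa)$. Put $r=M'\epsilon_n$, which is at most $1$ for large $n$, and let
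\[
A_n=\{f\in\F_n:\|f-f_0\|_1>r\}.
\]
In each ball of the cover of $\F_n$ that meets $A_n$, choose a point of $A_n$. There are at most $e^{c_3n\epsilon_n^2}$ chosen points, and every $f\in A_n$ is within $2\zeta_0\epsilon_n\le\gamma r$ of one of them. Let $\phi$ be the maximum of their tests, with $\phi=0$ if $A_n$ is empty. Then
\[
\E_0\phi\le e^{-(c_0M'^2-c_3)n\epsilon_n^2},\qquad
\E_f(1-\phi)\le e^{-c_0M'^2n\epsilon_n^2}\quad\text{for }f\in A_n.
\]
By the definition of the posterior,
\[
\Pi(\|f-f_0\|_1>r|N)\le\one_{D_n<\eta_n}+\phi
+\frac1{\eta_n}\int_{\F_n^c}\ell_n\,d\Pi
+\frac1{\eta_n}\int_{A_n}(1-\phi)\ell_n\,d\Pi.
\]
Since $\ell_n(f)=d\PP_f/d\PP_0$, we have $\E_0\ell_n(f)=1$ and $\E_0[(1-\phi)\ell_n(f)]=\E_f(1-\phi)$. By Fubini's theorem and $\bar\epsilon_n\le\epsilon_n$, the right-hand side has expectation at most
\[
\PP_0(D_n<\eta_n)+e^{-(c_0M'^2-c_3)n\epsilon_n^2}
+e^{-(c_2-c_1-\kappa)n\bar\epsilon_n^2}
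+e^{-(c_0M'^2-c_1-\kappa)n\epsilon_n^2}.
\]
All four terms tend to zero. \qed

\section{Conclusion}

With repeated observations, the first two events of each sequence suffice to test the parameter of a Hawkes process at the rate required for posterior concentration. The posterior itself still uses all the events. The argument relies on the linearity of the intensity and on the independence of the sequences, and we make no claim about nonlinear models or about a single long trajectory.

\appendix

\section{Technical lemmas}

In the appendices we abbreviate $\lambda^1$, $m_1$ and $m_1(t)$ to $\lambda$, $m$ and $m(t)$.

\subsection{Standard tools}

We use three textbook facts about finite point processes with a conditional intensity; see \citet[Section 7.3]{dvj} and \citet{bremaud}.
\begin{enumerate}
\item[(a)] \emph{Likelihood.} Under $\PP_f$, the law of $N^1$ has density $e\,L(N^1|f)$ with respect to the unit-rate Poisson process on $S$.
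\item[(b)] \emph{Compensation.} For predictable $H\ge0$, we have $\E_f\int H\,dN^1=\E_f\int H\lambda(f)\,dx$.
\item[(c)] \emph{Isometry.} If $H$ is predictable and $\E_f\int(|H|+H^2)\lambda(f)\,dx<\infty$, then under $\PP_f$ the variable $\int H\,(dN^1-\lambda(f)\,dx)$ has mean zero and variance $\E_f\int H^2\lambda(f)\,dx$.
\end{enumerate}
We also use the inequality of \citet{hoeffding}. If $\bar U$ is the average of $n$ i.i.d.\ variables with values in $[-C,C]$ and $y>0$, then each of the events $\{\bar U-\E\bar U\ge y\}$ and $\{\bar U-\E\bar U\le-y\}$ has probability at most $e^{-ny^2/(2C^2)}$.

\subsection{Bounds on the stopped intensity}

Let $R=\{(t,s)\in S:m(t)\le1\}$. Thus $R=[0,t^1_2]\times[0,1]^d$ if $m\ge2$, and $R=S$ otherwise. The indicator $\one_R$ is adapted and left-continuous in time, hence predictable, and $N^1(R)\le2$.

\begin{lemma}\label{lem:Z}
Let Assumption \ref{ass:bounded} hold and put $p_0=e^{-\|f_0\|_1}\min\{1,\lmu(1-a)(1-2b)^d\}$. If $h$ is a difference of two elements of $\F$, then $Z(h)=\int_R|\lambda_x(h)|\,dx$ satisfies
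\[
Z(h)\le\|h\|_1\quad\text{for every realisation},\qquad
\E_0Z(h)\ge\frac{p_0}2\|h\|_1.
\]
\end{lemma}

\begin{proof}
The upper bound follows from \eqref{eq:path}. For the lower bound write $h=(u,v)$. Let $S^\circ=[0,1-a]\times[b,1-b]^d$, so that $y+K\subset S$ for all $y\in S^\circ$. We consider two disjoint events, whose probabilities are given by (a).

With probability $e^{-\|\mu_0\|_1}\ge p_0$ the sequence is empty, and then $Z(h)=\|u\|_1$.

With probability $e^{-\|f_0\|_1}\int_{S^\circ}\mu_0(y)\,dy\ge p_0$ it consists of a single event $y$, lying in $S^\circ$, and then
\[
Z(h)=\int|u(x)+v(x-y)|\,dx\ge(\|v\|_1-\|u\|_1)_+.
\]
Adding the two contributions gives $\E_0Z(h)\ge p_0\max(\|u\|_1,\|v\|_1)\ge p_0\|h\|_1/2$.
\end{proof}

\section{Proofs of other results}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:den}}

We bound the log-likelihood ratio by a centred term plus a term that does not depend on $f$, and then average over the prior. Write $\delta=\bar\epsilon_n$, $B=B_\infty(\delta)$, $\lambda^0=\lambda(f_0)$ and $Y_x=1\vee m(t)$. Take $n$ large enough that $\delta\le\lmu/2$.

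\paragraph{Step 1: a second moment.}
Decompose $m=(m-\int\lambda^0dx)+\int\lambda^0dx$. By (c) with $H=1$ and the Cauchy--Schwarz inequality,
\[
\E_0m^2\le2\,\E_0\int\lambda^0\,dx+2\Lambda\le1+3\Lambda.
\]
Therefore $V:=\E_0\int Y^2\,dx\le1+\E_0m^2\le2+3\Lambda$.

\paragraph{Step 2: one sequence.}
For $f\in B$ put $\Delta=\lambda^0-\lambda(f)$. Then $|\Delta|\le\delta Y$ and $\lambda(f)\ge\lmu/2$. The inequality $\log z\le z-1$ gives
\[
\log\frac{\lambda^0}{\lambda(f)}\le\frac{\Delta}{\lambda(f)}
=\frac\Delta{\lambda^0}+\frac{\Delta^2}{\lambda(f)\lambda^0}
\le\frac\Delta{\lambda^0}+\frac{2\delta^2}{\lmu}\,\frac{Y^2}{\lambda^0}.
\]
Integrating against $dN^1$ and subtracting $\int\Delta\,dx$, we obtain
\[
\log\frac{L(N^1|f_0)}{L(N^1|f)}\le X(f)+\delta^2W,
\]
where
\[
X(f)=\int\frac\Delta{\lambda^0}\,(dN^1-\lambda^0dx),\qquad
W=\frac2{\lmu}\int\frac{Y^2}{\lambda^0}\,dN^1.
\]
By (c), $X(f)$ has mean zero under $\PP_0$ and variance $\E_0\int\Delta^2/\lambda^0\,dx\le\delta^2V/\lmu$. The variable $W$ depends on neither $f$ nor $n$, and by (b),
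\[
\E_0W=\frac{2V}{\lmu}\le\frac{4+6\Lambda}{\lmu}<\kappa.
\]

\paragraph{Step 3: averaging.}
Let $X_i(f)$ and $W_i$ be these variables for sequence $i$, and let $\Pi_B=\Pi(\cdot\,|B)$. By Fubini's theorem and the variance bound,
\[
\E_0\int_B\Big|\sum_iX_i(f)\Big|\,d\Pi_B(f)\le\delta\sqrt{nV/\lmu}=o(n\delta^2),
\]
because $n\delta^2\to\infty$. Together with the law of large numbers, this shows that
\[
Q_n:=\frac1{n\delta^2}\int_B\sum_iX_i(f)\,d\Pi_B(f)+\frac1n\sum_iW_i
\ \xrightarrow{\ \PP_0\ }\ \E_0W<\kappa.
\]
By Step 2, Jensen's inequality and Assumption~\ref{ass:mass},
\[
D_n\ge\Pi(B)\int_B\ell_n\,d\Pi_B\ge\Pi(B)\,e^{-n\delta^2Q_n}\ge e^{-(c_1+Q_n)n\delta^2}.
\]
Hence $\PP_0(D_n<\eta_n)\le\PP_0(Q_n>\kappa)\to0$. \qed

\subsection{Proof of Lemma \ref{lem:tests}}

With $p_0$ from Lemma~\ref{lem:Z}, set $\gamma=p_0/6$, $C=3+\|f_0\|_1$ and $c_0=\gamma^2/(2C^2)$.

\paragraph{Step 1: a bounded statistic.}
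Let $h=f_1-f_0$, $\theta=r/\|h\|_1\in(0,1]$ and $f_*=f_0+\theta h\in\F$. Define
\[
H_x=\one_R(x)\operatorname{sgn}\lambda_x(h),\qquad
U=\int H\,\big(dN^1-\lambda(f_*)\,dx\big).
\]
The process $H$ is predictable, $|H|\le\one_R$, and $\int H\lambda(h)\,dx=Z(h)$. By the upper bound in Lemma~\ref{lem:Z}, for every realisation,
\[
|U|\le N^1(R)+Z(f_*)\le2+\|f_0\|_1+r\le C.
\]

\paragraph{Step 2: its means.}
Apply (b) to the positive and negative parts of $H$; the resulting expectations are finite because $N^1(R)\le2$. By linearity of $\lambda$, for every $f\in\F$,
\[
\E_fU=\E_f\int H\,\lambda(f-f_*)\,dx.
\]
At the truth, $f_0-f_*=-\theta h$, so the lower bound in Lemma~\ref{lem:Z} gives
\[
\E_0U=-\theta\,\E_0Z(h)\le-\frac{p_0r}2=-3\gamma r.
\]
If $\|f-f_1\|_1\le\gamma r$, write $f-f_*=(1-\theta)h+(f-f_1)$. Since $(1-\theta)Z(h)\ge0$, the upper bound in Lemma~\ref{lem:Z} gives
\[
\E_fU\ge(1-\theta)\,\E_fZ(h)-\E_fZ(f-f_1)\ge-\gamma r.
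\]

\paragraph{Step 3: the test.}
Let $\bar U$ be the average of $U$ over the $n$ sequences, and put $\phi_{f_1}=\one\{\bar U>-2\gamma r\}$. By Step 2, an error of either type requires a one-sided deviation of $\bar U$ from its mean of size at least $\gamma r$. By Step 1 and Hoeffding's inequality, this has probability at most $e^{-n\gamma^2r^2/(2C^2)}=e^{-c_0nr^2}$. \qed

\end{document}
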